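# A Short Proof of the Linear Convergence of the $SVM^{light}$ Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin showed that the decomposition method of $SVM^{light}$ converges linearly when the kernel matrix is positive definite and the solution is non-degenerate. His proof rests on two earlier theorems, one on asymptotic convergence and one on the final behavior of bounded variables. We give a short proof that assumes neither and covers every size of working set. The main observation is that, in one iteration, the violation of a pair of indices can grow no more than the corresponding difference of gradient components changes. The resulting rate constant improves on Lin's and is attained by his example.

# 1 Introduction

Let $K$ be the $l$ by $l$ positive semidefinite kernel matrix of a training set with labels $y_i\in\{1,-1\}$, and let $Q_{ij}=y_iy_jK_{ij}$. A support vector machine (SVM) with parameter $C>0$ is trained by solving

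$$\begin{aligned}\min_\alpha\quad & f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\\ \text{subject to}\quad & 0\le\alpha_i\le C,\ i=1,\ldots,l,\qquad y^T\alpha=0,\end{aligned}\tag{1.1}$$

where $\mathbf 1=(1,\ldots,1)^T$. A decomposition method optimizes a few variables at a time, called the working set. The software $SVM^{light}$ (Joachims, 1998) chooses the $q$ variables that violate the optimality condition most. The case $q=2$ is the version of Sequential Minimal Optimization (SMO) due to Keerthi et al. (2001).

Lin (2001b, Theorems 3 and 4) proved the following for a positive definite $K$ and a non-degenerate solution $\alpha^*$. From some iteration on, every step of this method reduces both $f(\alpha^k)-f(\alpha^*)$ and $(\alpha^k-\alpha^*)^TQ(\alpha^k-\alpha^*)$ by a fixed factor. The difficulty is that a bound may cut a step short, so a large violation need not produce a large decrease. Lin rules this out by quoting (Lin, 2001a, 2002b), and then estimates the rate through the inverses of $Q$ and its submatrices.

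Here the whole result is derived from two elementary lemmas. The only optimization theory we use is the first-order, or Karush-Kuhn-Tucker (KKT), optimality condition.

Section 2 states the method and Section 3 reviews earlier proofs. The new proof is in Section 4. Section 5 collects some consequences, Section 6 shows that the rate constant is sharp, and Section 7 compares the argument with its predecessors.

# 2 The Method of $SVM^{light}$

As in (Bottou and Lin, 2007), we remove the signs by putting $z_i=y_i\alpha_i$. Then (1.1) reads

$$\min_z\ F(z)=\tfrac12z^TKz-y^Tz\quad\text{subject to}\quad \mathbf 1^Tz=0,\quad \underline z_i\le z_i\le\overline z_i,$$

where $\underline z_i=\min(0,Cy_i)$ and $\overline z_i=\max(0,Cy_i)$. We have $F(z)=f(\alpha)$. Define

$$g(z)\equiv-\nabla F(z)=y-Kz,\qquad I_{up}(z)\equiv\{i\mid z_i<\overline z_i\},\qquad I_{low}(z)\equiv\{i\mid z_i>\underline z_i\},$$

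so that $g(z)_i=-y_i\nabla f(\alpha)_i$. The KKT condition says that a feasible $z^*$ is optimal if and only if $g^*\equiv g(z^*)$ satisfies, for some multiplier $b^*$,

$$g_i^*\le b^*\ \text{ for } i\in I_{up}(z^*),\qquad g_i^*\ge b^*\ \text{ for } i\in I_{low}(z^*).\tag{2.1}$$

The method starts from a feasible $z^0$. Write $g^k\equiv g(z^k)$. Unless $z^k$ is optimal, iteration $k$ does the following.

1. List $I_{up}(z^k)$ in decreasing order of $g^k_i$ and $I_{low}(z^k)$ in increasing order, breaking ties arbitrarily. The working set $B^k$ is the union of a nonempty initial segment of each list.
2. Let $z^{k+1}$ minimize $F$ over the feasible points that agree with $z^k$ outside $B^k$.

In $SVM^{light}$ the segments have length $q/2$, or less when there are too few violating pairs. The lengths play no role below. If the method stops, there is nothing to prove, so we assume throughout that no $z^k$ is optimal.

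A pair $(i,j)$ is *violating* at $z^k$ if $i\in I_{up}(z^k)$, $j\in I_{low}(z^k)$, and $g_i^k>g_j^k$. We give every pair a *violation*

$$v_{ij}^k\equiv\begin{cases}g_i^k-g_j^k&\text{if }(i,j)\text{ is violating at }z^k,\\0&\text{otherwise.}\end{cases}$$

The heads of the two lists form the *maximal violating pair*. It lies in $B^k$, and its violation is

$$\delta_k\equiv\max_{i,j}v_{ij}^k=m_k-M_k>0,\quad\text{where}\quad m_k\equiv\max_{i\in I_{up}(z^k)}g_i^k,\quad M_k\equiv\min_{j\in I_{low}(z^k)}g_j^k.$$

Let $e_i$ be the $i$th unit vector. If $(i,j)$ is violating, then $e_i-e_j$ is a feasible descent direction. Hence step 2 leaves no violating pair inside the working set:

$$v_{ij}^{k+1}=0\quad\text{for all } i,j\in B^k.\tag{2.2}$$

# 3 Earlier Convergence Proofs

The results in this section are recalled only for comparison. The original proof has three stages:

1. The iterates converge to $\alpha^*$ (Lin, 2001a). This is proved by contradiction, by following the working sets near a non-optimal limit point.
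2. Eventually only variables with $g_i^*=b^*$ are modified (Lin, 2002b).
3. Under non-degeneracy the bounds can then be dropped, and the rate is computed from the linear system of the sub-problem (Lin, 2001b).

For working sets of two elements, Chen et al. (2006) carry out all three stages for a wider class of selections, with a simpler first stage. López and Dorronsoro (2012) give another simple convergence proof for SMO, by bounding the number of consecutive truncated steps. Torres-Barrán et al. (2020), following López and Dorronsoro (2015), treat the third stage of a conjugate variant of SMO by compactness.

The shortest rate argument we know is that of Ramesh et al. (2023, Theorem 2.3). It concerns $q=2$ without bounds, so it corresponds to the third stage alone. They point out that truncated steps obstruct it when bounds are present, and for that case they analyze other selections.

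List and Simon (2009) do handle the bounds. Without non-degeneracy, they show that $O(\log(1/\epsilon))$ iterations give accuracy $\epsilon$ on strictly convex problems, for a class of methods that includes those of SVMTorch and LIBSVM. Such an iteration bound does not by itself give a contraction at every late step, which is what Lin's theorems assert.

# 4 Main Results on Linear Convergence

We make the same two assumptions as Lin (2001b).

**Assumption 1** *The matrix $K$ is positive definite.*

The solution $\alpha^*$, and the corresponding $z^*$, are then unique.

**Assumption 2 (Nondegeneracy)** *If $g_i^*=b^*$, that is, if $\nabla f(\alpha^*)_i+b^*y_i=0$, then $0<\alpha_i^*<C$.*

Write $\|d\|_K^2\equiv d^TKd$ and define

$$L\equiv\max_{i\ne j}\|e_i-e_j\|_K^2,\qquad \mu\equiv\min\{\|d\|_K^2\mid \mathbf 1^Td=0,\ \|d\|_1=2\},\qquad c\equiv1-\frac\mu L.$$

Under Assumption 1 we have $0<\mu\le L$, so $0\le c<1$. Since $F$ is quadratic,

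$$F(z+d)=F(z)-g(z)^Td+\tfrac12\|d\|_K^2.\tag{4.1}$$

If $z$ minimizes $F$ over a convex set containing $w$, then $g(z)^T(w-z)\le0$, and therefore

$$\|w-z\|_K^2\le2\,(F(w)-F(z)).\tag{4.2}$$

The theorems rely on two estimates, proved as Lemmas 1 and 2 at the end of the section. With $T\equiv l(l-1)/2$, they state that for every $k$,

$$\delta_{k+T}^2\le2TL\,\big(F(z^k)-F(z^{k+T})\big),\tag{4.3}$$

$$F(z^k)-F(z^*)\le\frac{\delta_k^2}{2\mu}.\tag{4.4}$$

**Theorem 1** *Under Assumptions 1 and 2, for all sufficiently large $k$,*

$$f(\alpha^{k+1})-f(\alpha^*)\le c\,\big(f(\alpha^k)-f(\alpha^*)\big).$$

**Proof.** The values $F(z^k)$ decrease and are bounded below, so (4.3) gives $\delta_k\to0$. By (4.4) and (4.2), $z^k\to z^*$. Hence $\eta_k\equiv\|g^k-g^*\|_\infty\to0$.

The vectors $z^k$ and $z^*$ are different and have the same sum, so $z_p^k<z_p^*$ for some $p$. This index belongs to both $I_{up}(z^k)$ and $I_{low}(z^*)$, so (2.1) gives $m_k\ge g_p^k\ge b^*-\eta_k$. An index with $z_p^k>z_p^*$ likewise gives $M_k\le b^*+\eta_k$. Since $m_k-M_k=\delta_k\to0$,

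$$m_k\to b^*\quad\text{and}\quad M_k\to b^*.\tag{4.5}$$

Let $(i,j)$ be the maximal violating pair at $z^k$, so that $g_i^k=m_k$ and $g_j^k=M_k$. There are finitely many indices and $g^k\to g^*$, so (4.5) forces $g_i^*=g_j^*=b^*$ when $k$ is large. By Assumption 2, $z_i^*$ and $z_j^*$ then lie strictly between their bounds. The points

$$w^k\equiv z^k+\frac{\delta_k}{L}(e_i-e_j)$$

tend to $z^*$ and differ from $z^k$ only in these two coordinates. Thus, for large $k$, $w^k$ is feasible for the sub-problem in step 2. By (4.1) and (4.4),

$$F(z^{k+1})\le F(w^k)\le F(z^k)-\frac{\delta_k^2}{2L}\le F(z^k)-\frac\mu L\big(F(z^k)-F(z^*)\big).\tag{4.6}$$

Subtracting $F(z^*)$ completes the proof. □

**Theorem 2** *Under Assumptions 1 and 2, for all sufficiently large $k$,*

$$(\alpha^{k+1}-\alpha^*)^TQ(\alpha^{k+1}-\alpha^*)\le c\,(\alpha^k-\alpha^*)^TQ(\alpha^k-\alpha^*).$$

**Proof.** If $g_i^*>b^*$, then (4.5) gives $g_i^k>m_k$ for large $k$, so $i\notin I_{up}(z^k)$. With (2.1), this means $z_i^k=\overline z_i=z_i^*$. In the same way, $g_i^*<b^*$ implies $z_i^k=\underline z_i=z_i^*$ for large $k$. Hence

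$$(g^*)^T(z^k-z^*)=(g^*-b^*\mathbf 1)^T(z^k-z^*)=0,$$

and (4.1) yields

$$f(\alpha^k)-f(\alpha^*)=\tfrac12\|z^k-z^*\|_K^2=\tfrac12(\alpha^k-\alpha^*)^TQ(\alpha^k-\alpha^*).$$

Now apply Theorem 1. □

It remains to prove the two estimates. The first needs neither assumption.

**Lemma 1** *For any positive semidefinite $K$, inequality (4.3) holds for every $k$.*

**Proof.** Put $\epsilon_r\equiv\sqrt{2L(F(z^r)-F(z^{r+1}))}$. By the Cauchy-Schwarz inequality and (4.2), iteration $r$ changes any difference $g_i-g_j$ by

$$|(e_i-e_j)^TK(z^{r+1}-z^r)|\le\sqrt L\,\|z^{r+1}-z^r\|_K\le\epsilon_r.$$

We claim that, although $I_{up}$ and $I_{low}$ may change,

$$v_{ij}^{r+1}\le v_{ij}^r+\epsilon_r\quad\text{for all } i,j.\tag{4.7}$$

Suppose this fails for $(i,j)$. Then the pair is violating at $z^{r+1}$, and

$$g_i^r-g_j^r\ge v_{ij}^{r+1}-\epsilon_r>v_{ij}^r\ge0.$$

So $g_i^r>g_j^r$, yet the pair is not violating at $z^r$. Hence $i\notin I_{up}(z^r)$ or $j\notin I_{low}(z^r)$. The two cases are symmetric, and we take the first.

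Since $i$ has entered $I_{up}$, the variable $z_i$ has moved. Thus $i\in B^r$, and $i$ was taken from the list of $I_{low}(z^r)$. If $j$ is on that list, it precedes $i$, so $j\in B^r$. If it is not, then $j$ has entered $I_{low}$, so $z_j$ has moved and again $j\in B^r$. In both cases (2.2) gives $v_{ij}^{r+1}=0$, a contradiction. This proves (4.7), and maximizing over pairs gives $\delta_{r+1}\le\delta_r+\epsilon_r$.

There are only $T$ unordered pairs of indices. So among the iterations $k,\ldots,k+T$ there are two, $s<t$, whose maximal violating pairs consist of the same two indices. Let $(i,j)$ be the pair at iteration $t$. Then $v_{ij}^{s+1}=0$ by (2.2), and $v_{ij}^t=\delta_t$. Therefore

$$\delta_{k+T}\le v_{ij}^t+\sum_{r=t}^{k+T-1}\epsilon_r\le v_{ij}^{s+1}+\sum_{r=s+1}^{k+T-1}\epsilon_r\le\sum_{r=k}^{k+T-1}\epsilon_r.$$

The square of the last sum is at most $T\sum_{r=k}^{k+T-1}\epsilon_r^2=2TL(F(z^k)-F(z^{k+T}))$. □

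**Lemma 2** *Under Assumption 1, inequality (4.4) holds for every $k$.*

**Proof.** Let $d=z^*-z^k$ and $\tau=\|d\|_1/2$. As $\mathbf 1^Td=0$, the positive entries of $d$ sum to $\tau$ and the negative entries sum to $-\tau$. The former have indices in $I_{up}(z^k)$ and the latter in $I_{low}(z^k)$. Hence $(g^k)^Td\le(m_k-M_k)\tau=\delta_k\tau$, and (4.1) gives

$$F(z^k)-F(z^*)=(g^k)^Td-\tfrac12\|d\|_K^2\le\delta_k\tau-\tfrac12\mu\tau^2\le\frac{\delta_k^2}{2\mu}.\qquad\square$$

# 5 Some Practical Consequences

The proof is now complete. We record three further facts that follow from it.

First, the final rate depends only on the free variables, those with $0<\alpha_i^*<C$. For large $k$, the proofs above show that both $z^*-z^k$ and the direction $e_i-e_j$ are supported on these variables. In (4.4) and (4.6) we may therefore compute $\mu$ and $L$ from the corresponding principal submatrix of $K$. Let this submatrix have order $n$ and smallest eigenvalue $\lambda$, and let $\Lambda$ be the largest eigenvalue of any of its 2 by 2 principal submatrices. Then $\mu\ge4\lambda/n$ and $L\le2\Lambda$, so we can take

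$$1-c\ge\frac{2\lambda}{n\Lambda}.$$

The constant in (Lin, 2001b), which also refers to the free variables, has $1-c\le\lambda/(2n\Lambda)$. Thus the shorter proof loses nothing in the rate.

Second, under Assumption 1 alone, (4.3) and (4.4) combine to give

$$f(\alpha^{k+T})-f(\alpha^*)\le\Big(1+\frac{\mu}{TL}\Big)^{-1}\big(f(\alpha^k)-f(\alpha^*)\big)\quad\text{for all } k\ge0.$$

This is a bound of the kind obtained by List and Simon (2009). It holds for every $q$ and also for degenerate problems.

Third, let $K$ be only positive semidefinite and $C$ finite. Lemma 1 still gives $\delta_k\to0$, so the usual stopping test $\delta_k\le\epsilon$ is eventually met. For any solution $\alpha^*$, the proof of Lemma 2 still gives $f(\alpha^k)-f(\alpha^*)\le\delta_k\tau\le\delta_klC/2$. Hence every limit point is optimal, for every $q$. Lin proved this under a condition on the principal submatrices of $Q$ (Lin, 2001a), and without that condition for $q=2$ (Lin, 2002a).

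# 6 An Example

Lin (2001b, Section 6) gave a problem on which the error falls by exactly the factor $1/4$ at each step. We check that our constant equals $1/4$ there.

Take $l=3$, $q=2$, $y=(1,1,-1)^T$, and $K=(1-a)I+a\mathbf 1\mathbf 1^T$ with $0<a<1$. Put $\theta=2/(3(1-a))$ and let $C>3\theta$. Then $z^*=\theta(1,1,-2)^T$ and $g^*=\mathbf 1/3$, and both assumptions hold.

For $\mathbf 1^Td=0$ we have $\|d\|_K^2=(1-a)\|d\|_2^2$, so $L=2(1-a)$. If also $\|d\|_1=2$, then one entry of $d$ has modulus 1 and the moduli of the other two sum to 1. Hence $\mu=\frac32(1-a)$ and $c=1/4$.

Since $g^k=g^*-(1-a)(z^k-z^*)$, a step that is not truncated replaces a largest and a smallest entry of $z^k-z^*$ by their mean. Starting from $z^0=0$, such steps make $z^k-z^*$ a permutation of $(-1/2)^k\theta(-1,-1,2)^T$. For $k\ge1$ these entries have modulus at most $\theta$, so the points are feasible and no step is truncated. Both theorems therefore hold with equality at every iteration.

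# 7 Discussion

Several ingredients of the proof are known. Combining a one-step decrease such as (4.6) with an error bound such as (4.4) is the standard analysis of steepest descent. Measuring strong convexity in the 1-norm follows Nutini et al. (2015) and, with the equality constraint, Ramesh et al. (2023). Lemma 2 is also an analogue of the bound that Lacoste-Julien and Jaggi (2015) use for pairwise Frank-Wolfe steps. The eventual fixing of the variables with $g_i^*\ne b^*$ is due to Lin (2002b), and the identity linking Theorems 1 and 2 is from (Lin, 2001b).

The idea behind Lemma 1 is that a nearly constant gradient lets the method exhaust its violating pairs. It underlies the counting arguments of Lin (2001a) and Chen et al. (2006); see also Keerthi and Gilbert (2002). Measuring progress over a stretch of iterations appears in List and Simon (2009).

What we have not found in earlier work is inequality (4.7), which shortens the proof in two ways:

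1. It holds at every iteration and for every $q$. The study of working sets near a hypothetical limit point is thereby replaced by one use of the pigeonhole principle, and truncated steps need not be counted.
2. It gives $\delta_k\to0$ along the whole sequence before anything is known about the iterates. Passing from $z^k\to z^*$ to $\delta_k\to0$ takes a separate argument, because the maximal violation is discontinuous in $z$. The converse is immediate from Lemma 2, and the behavior of the bounded variables can then be read off from (4.5).

Assumption 2 is used only to make $w^k$ feasible. Without it, our argument gives a contraction over every $T$ consecutive steps, but not at each single step.
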